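# Number Fields of Gaussian Representations of Independence Models over Five and More Variables

Claude

*Autonomous unpublished manuscript*

An independence model is Gaussian representable if some Gaussian vector satisfies exactly the conditional independencies that it lists. The models over four variables are completely known. The 53 permutation classes with a regular representation were determined by R. Lněnička and F. Matúš (cf. [2]). P. Šimeček [1] extended the list to the 80 classes with a possibly singular representation. He gave a rational variance matrix for all but one of them and asked whether rational matrices always suffice.

T. Boege found a rational matrix for the remaining class ([3], Example 6.3), so the classification in [1] is the same over $\mathbb Q$ as over $\mathbb R$. He also proved that algebraic numbers of arbitrarily high degree are needed when the number of variables is unrestricted ([3], Section 4; cf. [4] and the recent account in [5], Section 3.2). His proof uses one variable for every point and line of a von Staudt construction, and the coordinate frame alone takes more than a dozen variables. To my knowledge, neither the first number of variables at which rationality fails nor the growth of the necessary degree has been determined.

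Both questions are settled in this paper. Let $D(n)$ be the least number such that every representable model over $n$ variables has a variance matrix whose entries generate a field of degree at most $D(n)$ over $\mathbb Q$. It is shown that

$$D(n)=1\iff n\le4,\qquad\text{and}\qquad D(n)=n^{(1/2+o(1))\,n^2}\quad(n\to\infty).$$

The equality $D(4)=1$ is the result of [1] and [3] quoted above. The upper bound on $D(n)$ comes from a standard method of real algebraic geometry. The new results are a model over five variables that needs a cubic irrationality (Section 2) and the matching asymptotic lower bound (Section 3). In both cases the models are regularly representable, and the obstruction applies to all their representations, including singular ones.

## 1 Preliminaries

Let $\boldsymbol\xi=(\xi_x)_{x\in N}$ be a centred Gaussian vector with a positive semi-definite variance matrix $\boldsymbol\Sigma=(\sigma_{xy})$. Its **independence model** is

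$$\mathcal I(\boldsymbol\Sigma)=\{\langle xy|Z\rangle;\ \xi_x\perp\!\!\!\perp\xi_y\,|\,\boldsymbol\xi_Z\},$$

where $xy$ is an unordered pair of distinct elements and $Z\subseteq N\setminus\{x,y\}$. The matrix $\boldsymbol\Sigma$ is a (general) **representation** of this model, and a **regular** one if it is positive definite.

The variables are viewed as vectors of a Euclidean space with covariance as the inner product. Conditional covariances given $\boldsymbol\xi_Z$ are then the inner products of the residuals after projection onto the span of $\boldsymbol\xi_Z$.

**Lemma 1.** *Let $c_{xy}$ denote the conditional covariances given $\boldsymbol\xi_Z$.*

*i) $\langle xy|Z\rangle\in\mathcal I(\boldsymbol\Sigma)$ if and only if $c_{xy}=0$. The model $\mathcal I(\boldsymbol\Sigma)$ depends only on which subdeterminants of $\boldsymbol\Sigma$ vanish.*

*ii) If $\langle xy|Z\cup\{z\}\rangle\in\mathcal I(\boldsymbol\Sigma)$, then $c_{xy}c_{zz}=c_{xz}c_{yz}$. For regular $\boldsymbol\Sigma$ the converse also holds.*

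*iii) For regular $\boldsymbol\Sigma$, $\langle xy|Z\rangle\in\mathcal I(\boldsymbol\Sigma)$ if and only if $\langle xy|N\setminus(Z\cup\{x,y\})\rangle\in\mathcal I(\boldsymbol\Sigma^{-1})$.*

*Proof.* See [1], Section 1, for i) and [2] for iii). In ii), if $c_{zz}>0$, then the covariance after further conditioning on $\xi_z$ is $c_{xy}-c_{xz}c_{yz}/c_{zz}$. If $c_{zz}=0$, both sides of the equation vanish. □

The **field of a representation**, $\mathbb Q(\boldsymbol\Sigma)$, is the subfield of $\mathbb R$ generated by all entries of $\boldsymbol\Sigma$. The **degree** of a representable model is the minimum of $[\mathbb Q(\boldsymbol\Sigma):\mathbb Q]$ over its representations. Thus $D(n)$ is the largest degree of a model over $n$ variables. (The related Definition 4.1 of [3] uses the degrees of individual entries.) Allowing only regular representations throughout defines $D_{\rm reg}(n)$.

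A variable that is dependent on another one has positive variance. Rescaling such variables to unit variance leaves the model unchanged and turns their covariances into correlations $r_{xy}$. A correlation need not lie in $\mathbb Q(\boldsymbol\Sigma)$, but $r_{xy}^2=\sigma_{xy}^2/(\sigma_{xx}\sigma_{yy})$ does, and so does any product of correlations around a cycle.

**Lemma 2.** *Let $\boldsymbol\Sigma^+$ arise from $\boldsymbol\Sigma$ by adding independent variables of unit variance. The field of every general/regular representation of $\mathcal I(\boldsymbol\Sigma^+)$ contains the field of a general/regular representation of $\mathcal I(\boldsymbol\Sigma)$. In particular, $D$ and $D_{\rm reg}$ are non-decreasing.*

*Proof.* Delete the rows and columns of the added variables. □

## 2 Representations over Five Variables

In this section $N=\{1,\dots,5\}$ is the vertex set of a pentagon and indices are read modulo 5. Consider the model with ten triples

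$$J=\bigl\{\langle i-1,\,i+1\,|\,\{i\}\rangle,\ \ \langle i,\,i+1\,|\,\{i-1,i+2\}\rangle;\ \ i\in N\bigr\}.$$

Other cyclic systems of independencies have been used before to obtain inference rules (cf. [6] and [7]).

The polynomial $t^3-t^2+2t-1$ is increasing and has no rational root. Its real root $\rho\in(0.569,0.570)$ therefore has degree 3. Put

$$\mathbf R=\begin{pmatrix}1&-\rho&\rho^2&\rho^2&-\rho\\-\rho&1&-\rho&\rho^2&\rho^2\\\rho^2&-\rho&1&-\rho&\rho^2\\\rho^2&\rho^2&-\rho&1&-\rho\\-\rho&\rho^2&\rho^2&-\rho&1\end{pmatrix}.$$

**Lemma 3.** *The matrix $\mathbf R$ is a regular representation of $J$.*

*Proof.* The eigenvalues of this circulant matrix are $1-2\rho\cos\frac{2\pi k}5+2\rho^2\cos\frac{4\pi k}5$. To two decimals they are $0.51$, $0.12$ (twice) and $2.12$ (twice), so $\mathbf R$ is positive definite.

No entry is zero. The equality $r_{xy}=r_{xz}r_{yz}$ holds exactly when $xz$ and $yz$ are sides of the pentagon. Hence the triples of $\mathcal I(\mathbf R)$ with $|Z|\le1$ are exactly the five triples $\langle i-1,i+1|\{i\}\rangle$.

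Let $\mathbf R'$ arise from $\mathbf R$ by interchanging $-\rho$ and $\rho^2$. The product $\mathbf R\mathbf R'$ has diagonal entries $1-4\rho^3>0$ and off-diagonal entries $\rho(\rho^3-\rho^2+2\rho-1)=0$. So $\mathbf R'$ is a positive multiple of $\mathbf R^{-1}$. By the same argument with sides and diagonals interchanged, the triples of $\mathcal I(\mathbf R')$ with $|Z|\le1$ are exactly $\langle i,i+1|\{i+3\}\rangle$. By Lemma 1 iii), the triples of $\mathcal I(\mathbf R)$ with $|Z|\ge2$ are exactly $\langle i,i+1|\{i-1,i+2\}\rangle$. □

Now let $\boldsymbol\Sigma$ be any general representation of $J$. Since $J$ has no triple with $Z=\emptyset$, all variances and correlations are non-zero. Moreover $|r_{xy}|<1$, because otherwise $\langle xz|\{y\}\rangle$ would hold for all three choices of $z$. Rescale the variables to unit variance and write

$$a_i=r_{i,i+1},\qquad u_i=a_i^2\in(0,1),\qquad Q=-a_1a_2a_3a_4a_5 .$$

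The numbers $u_i$ and $Q$ belong to $\mathbb Q(\boldsymbol\Sigma)$, and $Q^2=u_1u_2u_3u_4u_5$.

**Lemma 4.** *The number $Q$ is positive, and for every $i$*

$$1=u_{i-1}+u_{i+1}+u_{i+2}u_{i+3}+Q+\frac{Q}{u_i}.\tag{1}$$

*Proof.* The first five triples give $r_{i-1,i+1}=a_{i-1}a_i$. Fix $i$ and put

$$\alpha=a_{i-1},\qquad\beta=a_i,\qquad\gamma=a_{i+1},\qquad\omega=r_{i-1,i+2}=a_{i+2}a_{i+3},$$

so that $Q=-\alpha\beta\gamma\omega$. The triple $\langle i,i+1|\{i-1,i+2\}\rangle$ says that

$$\beta=\begin{pmatrix}\alpha&\beta\gamma\end{pmatrix}\begin{pmatrix}1&\omega\\\omega&1\end{pmatrix}^{-1}\begin{pmatrix}\alpha\beta\\\gamma\end{pmatrix},$$

that is, $\beta(1-\alpha^2-\gamma^2-\omega^2)=-\alpha\gamma\omega(1+\beta^2)$. Division by $\beta$ gives (1).

The variables $\xi_{i-1}-\alpha\xi_i$ and $\xi_{i+2}-\gamma\xi_{i+1}$ have variances $1-\alpha^2$ and $1-\gamma^2$, and covariance $\omega-\alpha\beta\gamma$. Hence $(\omega-\alpha\beta\gamma)^2\le(1-\alpha^2)(1-\gamma^2)$. Expanding and using (1),

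$$2Q-\alpha^2\gamma^2(1-\beta^2)\le1-\alpha^2-\gamma^2-\omega^2=Q+Q/\beta^2 .$$

As $\beta^2<1$, this is equivalent to $-Q\le u_{i-1}u_iu_{i+1}$. If $Q$ were negative, the product of these five inequalities would give $|Q|^5\le|Q|^6$. This contradicts $0<|Q|<1$. □

**Theorem 1.** *Every general representation $\boldsymbol\Sigma$ of $J$ arises from $\mathbf R$ by multiplying the variables by non-zero constants, and $\rho\in\mathbb Q(\boldsymbol\Sigma)$. Thus $J$ has degree 3 and has no rational representation.*

*Proof.* Let $A,B,C,D,E$ be the numbers $u_i$ in cyclic order, starting anywhere. Four of the equations (1) read

$$\begin{aligned}1-Q&=E+B+CD+Q/A, &\qquad 1-Q&=A+C+DE+Q/B,\\ 1-Q&=C+E+AB+Q/D, &\qquad 1-Q&=B+D+EA+Q/C.\end{aligned}$$

Subtraction within each column gives

$$(B-C)(1-A)=(A-D)\Bigl(C+\frac Q{AD}\Bigr),\qquad (A-D)(1-E)=(B-C)\Bigl(1+\frac Q{BC}\Bigr).$$

Suppose that $B\ne C$. Then $A\neq D$ by the first equation. Multiply the two equations, cancel $(B-C)(A-D)$ and use $Q^2=ABCDE$ to obtain

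$$(1-A)(1-E)=C+\frac QB+\frac Q{AD}+E .$$

The substitution $C+Q/B=1-Q-A-DE$ turns this into

$$E\,(2-A-D)+Q\Bigl(\frac1{AD}-1\Bigr)=0 .$$

This is impossible, because both terms are positive. So $B=C$, and since the starting point was arbitrary, all $u_i$ are equal.

Write $u_i=t^2$ with $t>0$. Then $Q=t^5$, and (1) becomes

$$0=t^5+t^4+t^3+2t^2-1=(t+1)^2(t^3-t^2+2t-1).$$

Therefore $t=\rho$, and $\rho=Q/u_1^2\in\mathbb Q(\boldsymbol\Sigma)$. Changing the sign of a variable changes the signs of two consecutive $a_i$. As the product of all $a_i$ is negative, they can all be made equal to $-\rho$. The correlation matrix is then $\mathbf R$. □

**Corollary 1.** *Each of the equalities $D(n)=1$ and $D_{\rm reg}(n)=1$ holds if and only if $n\le4$.*

*Proof.* Every regularly representable model over four variables has an integer regular representation ([1], Section 2). Every representable one has a rational representation ([1], Sections 3 and 4, with [3], Example 6.3, for the model M85). Combine these facts with Lemmas 2 and 3 and Theorem 1. □

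## 3 Representations over Many Variables

This section is devoted to the following result.

**Theorem 2.**

*i) Every generally/regularly representable model over $n$ variables has a general/regular representation whose field has degree at most $(2n+1)^{n(n+1)/2}$.*

*ii) Let $\eta>0$. For every sufficiently large $n$ there are a regularly representable model over $n$ variables and a number field of degree at least $n^{(1/2-\eta)n^2}$ that is contained in the field of every general representation of this model.*

*Consequently, both $D(n)$ and $D_{\rm reg}(n)$ are $n^{(1/2+o(1))n^2}$.*

Bounds of the first type follow from the critical point method (cf. [8]). A short proof is included for completeness.

*Proof of Theorem 2 i).* Identify symmetric matrices with points of $\mathbb R^k$, $k=n(n+1)/2$, and use the norm given by $\|x\|^{2n+2}=\sum_i x_i^{2n+2}$. Let $\boldsymbol\Sigma$ be a representation. Let $q(x)$ be the sum of squares of those subdeterminants of $x$ that vanish at $\boldsymbol\Sigma$, so that $\deg q\le2n$. Choose $\delta>0$ such that all other subdeterminants keep their signs whenever $\|x-\boldsymbol\Sigma\|\le2\delta$. Every zero of $q$ in this ball is positive semi-definite, is regular if $\boldsymbol\Sigma$ is, and has the same model by Lemma 1 i).

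Take $c\in\mathbb Q^k$ with $\|c-\boldsymbol\Sigma\|\le\delta$. For $t=1,2,\dots$ let $x(t)$ minimize $\|x-c\|^{2n+2}+tq(x)$. The minimum is at most $\delta^{2n+2}$. Hence a subsequence of $x(t)$ converges to a zero $x^*$ of $q$ in the above ball.

The point $x(t)$ satisfies

$$(2n+2)(x_i-c_i)^{2n+1}+t\,\partial_iq(x)=0,\qquad i=1,\dots,k.$$

These equations express each $x_i^{2n+1}$ through terms of smaller total degree in $x$. So they reduce every monomial to a $\mathbb Q[t]$-linear combination of the $\Delta=(2n+1)^k$ monomials with all exponents at most $2n$.

Let $\lambda$ be a linear form with rational coefficients. Reducing the products of $\lambda$ with these monomials shows that $\lambda(x(t))$ is an eigenvalue of a $\Delta\times\Delta$ matrix $M(t)$ with entries in $\mathbb Q[t]$. The eigenvector consists of the values of the monomials, one of which is 1. Write

$$\det(z\mathbf I-M(t))=\sum_{j\le e}\chi_j(z)t^j,\qquad \chi_e\ne0 .$$

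Substitute $z=\lambda(x(t))$, divide by $t^e$ and pass to the limit. This gives $\chi_e(\lambda(x^*))=0$, so $\lambda(x^*)$ is algebraic of degree at most $\Delta$. By the primitive element theorem, $\lambda(x^*)$ generates $\mathbb Q(x^*)$ for a suitable $\lambda$. □

For part ii), almost all correlations will be divided into groups of size $s$, with $s$ only slightly smaller than $n$ on the logarithmic scale. Each group will be forced to encode all roots of a polynomial with Galois group $S_s$. The auxiliary variables have to be shared among all groups, and the next lemma makes this possible.

For a distinguished element $o\in N$ with $\sigma_{oo}>0$ and for $S\subseteq N\setminus\{o\}$, define the **relative variance**

$$v_{\boldsymbol\Sigma}(S)=\operatorname{Var}(\xi_o|\boldsymbol\xi_S)/\operatorname{Var}\xi_o .$$

**Lemma 5.** *Let $\ell\ge20$ be an integer. Let $\mathbf R$ be a correlation matrix over $N\ni o$ such that, in each row, the absolute values of the off-diagonal entries sum to at most $1/4$. Then $\mathbf R$ extends to a regular correlation matrix $\mathbf R^+$ with $17\ell+12$ additional variables and with the following property. Every general representation $\boldsymbol\Sigma$ of $\mathcal I(\mathbf R^+)$ satisfies*

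$$v_{\boldsymbol\Sigma}(S)=v_{\mathbf R}(S)$$

*for all $S\subseteq N\setminus\{o\}$ for which $v_{\mathbf R}(S)$ is rational with denominator at most $2^\ell$.*

*Proof.* Put $L=2\ell+1$, $L'=3\ell+2$ and $\tau=1/(2^\ell+1)$. Add two elements $a,b$ and two sets:

- a set $P$ with three elements of weight $\mu_p=2^{-j}$ for each $j=1,\dots,L'$;
- a set $W$ with three elements of weight $\nu_w=2^{-j}$ for each $j=1,\dots,L$, and $L$ further elements of weight $\nu_w=0$.

For $p\in P$ and $w\in W$ set

$$r_{ao}=r_{bo}=\delta,\quad r_{ab}=2\delta^2,\quad r_{ap}=r_{bp}=\delta\sqrt{2\mu_p},\quad r_{ow}=\sqrt\tau,\quad r_{aw}=\delta\nu_w/\sqrt\tau .$$

All other new correlations are zero. Since $4L\sqrt\tau\le1/4$, the resulting matrix $\mathbf R^+$ is strictly diagonally dominant for small $\delta>0$, and hence positive definite. Fix such a $\delta$.

Let $\boldsymbol\Sigma$ represent $\mathcal I(\mathbf R^+)$. Its off-diagonal zeros are those of $\mathbf R^+$. In particular, $o$ and all new variables have positive variance. Denote their correlations by $\tilde r$ and put

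$$\tilde\mu_p=\frac{\tilde r_{ap}\tilde r_{bp}}{\tilde r_{ab}},\qquad\tilde\nu_w=\frac{\tilde r_{aw}\tilde r_{ow}}{\tilde r_{ao}},\qquad\tilde\tau_w=\tilde r_{ow}^2,\qquad\tilde\kappa=\frac{\tilde r_{ao}\tilde r_{bo}}{\tilde r_{ab}} .$$

For $\mathbf R^+$ itself these numbers are $\mu_p$, $\nu_w$, $\tau$ and $1/2$. Sums over a set are written $\tilde\mu(X)$, and so on.

Let $X\subseteq P$, $Y\subseteq W$ and $S\subseteq N\setminus\{o\}$. The variables in $X\cup Y$ are uncorrelated with each other and with $\boldsymbol\xi_S$. Also $\xi_a$ and $\xi_b$ are uncorrelated with $\boldsymbol\xi_S$. After rescaling to unit variances, the conditional covariances given $S\cup X\cup Y$ are therefore

$$c_{ab}=\tilde r_{ab}(1-\tilde\mu(X)),\quad c_{ao}=\tilde r_{ao}(1-\tilde\nu(Y)),\quad c_{bo}=\tilde r_{bo},\quad c_{oo}=v_{\boldsymbol\Sigma}(S)-\tilde\tau(Y).$$

Apply Lemma 1 to the triples $\langle ab|X\rangle$, $\langle ao|Y\rangle$ and $\langle ab|\{o\}\cup S\cup X\cup Y\rangle$. It shows that each of the equations

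$$\tilde\mu(X)=1,\qquad\qquad\tilde\nu(Y)=1,\tag{2}$$

$$(1-\tilde\mu(X))\,(v_{\boldsymbol\Sigma}(S)-\tilde\tau(Y))=\tilde\kappa\,(1-\tilde\nu(Y))\tag{3}$$

holds for $\boldsymbol\Sigma$ whenever it holds for $\mathbf R^+$. These equations determine the unknown quantities one after another.

**a)** Take one element of $P$ of each weight $2^{-1},\dots,2^{-(j-1)}$ and any two of the three elements of weight $2^{-j}$. The total weight is 1. By (2) and induction on $j$, $\tilde\mu_p=\mu_p$ for all $p$. The same argument gives $\tilde\nu_w=\nu_w$ for the positive weights. For the zero weights this follows from $\tilde r_{aw}=0$. Note that, by binary expansion, $1-\mu(X)$ can be any multiple of $2^{-L'}$ in $(0,1]$.

**b)** Equation (3) with $S=Y=\emptyset$ and $\mu(X)=1/2$ gives $\tilde\kappa=1/2$.

**c)** Take $S=\emptyset$, $Y=\{w\}$ and $X$ with $1-\mu(X)=(1-\nu_w)(1+2^{-\ell})/2$. This number is a multiple of $2^{-L'}$ in $(0,1]$. Equation (3) holds for $\mathbf R^+$, because $(1+2^{-\ell})(1-\tau)=1$. Hence $\tilde\tau_w=\tau$.

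**d)** Let $S$ be as in the statement. All eigenvalues of $\mathbf R$ are at least $3/4$, so $v_{\mathbf R}(S)\ge3/4>L\tau$. Thus $v_{\mathbf R}(S)-L\tau=A/B$ with integers $1\le A\le B\le2^L$. Choose $Y$ with $1-\nu(Y)=A2^{-L}$ by binary expansion, and add elements of weight zero until $|Y|=L$. Choose $X$ with $1-\mu(X)=B2^{-L-1}$. Then (3) holds for $\mathbf R^+$, and hence for $\boldsymbol\Sigma$. By a)–c) it gives $v_{\boldsymbol\Sigma}(S)=v_{\mathbf R}(S)$. □

Relative variances will be computed by the familiar continued fraction expansion along a tree.

**Lemma 6.** *Let variables of unit variance be indexed by the vertices of a rooted tree, with $r_{xy}\ne0$ exactly on its edges. Let $V(x)$ be the conditional variance of $\xi_x$ given all its proper descendants. Then $V(y)>0$ for every $y$ other than the root, and*

$$V(x)=1-\sum_{y\text{ child of }x}\frac{r_{xy}^2}{V(y)} .$$

*Proof.* For a child $y$ of $x$, let $H_y$ be the span of the proper descendants of $y$, and let $\zeta_y$ be the residual of $\xi_y$ after projection onto $H_y$. As $\xi_x$ is orthogonal to $H_y$, the covariance of $\xi_x$ and $\zeta_y$ is $r_{xy}\neq0$. So $V(y)=\operatorname{Var}\zeta_y>0$. The span of the proper descendants of $x$ is the orthogonal sum of all spaces $H_y$ and all lines $\mathbb R\zeta_y$. Projecting $\xi_x$ onto it gives the formula. □

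The required polynomials come from van der Waerden's classical construction (cf. [9]), adapted so that the roots are real and small. The standard facts on ramification used below can be found in [10].

**Lemma 7.** *Let $n$ be sufficiently large, let $s$ be odd with $5\le s\le n$, and let $T$ be a positive integer with $sT\le n^2$. There are monic polynomials $f_1,\dots,f_T\in\mathbb Z[z]$ of degree $s$, each with $s$ distinct roots in $(0,n^{10})$, whose roots together generate a field of degree at least $(s!/2)^T$.*

*Proof.* Suppose that $f_1,\dots,f_{t-1}$ have been chosen, and let $F$ be the field generated by their roots. The product of their discriminants is a positive integer not exceeding $n^{10n^3}$, so it has at most $10n^3\log_2n$ prime divisors. By Chebyshev's estimate, some prime $p$ with $5\le p\le n^4$ does not divide it. This prime is unramified in $F$.

Put $M=6p^2$. By the Chinese remainder theorem there is a monic $g\in\mathbb Z[z]$ of degree $s$ such that:

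- $g\equiv z^s-p\pmod{p^2}$;
- modulo 2, its irreducible factors have degrees $1$ and $s-1$;
- modulo 3, its irreducible factors have degrees $2$ and $s-2$.

The polynomials $g_k=\prod_{i=1}^k(z-4Mi)$, $k\ge0$, form a $\mathbb Z$-basis of $\mathbb Z[z]$. So there are integers $0\le c_k<M$ with

$$f_t:=g_s+\sum_{k<s}c_kg_k\equiv g\pmod M .$$

At the points $z=4Mi+2M$, $i=0,\dots,s$, every linear factor of $g_s$ has absolute value at least $2M$. Hence at these points

$$|f_t/g_s-1|\le(M-1)\sum_{j\ge1}(2M)^{-j}<1 .$$

Since $g_s$ alternates in sign there, so does $f_t$. Thus $f_t$ has $s$ distinct roots in $(0,(4s+2)M)\subseteq(0,n^{10})$.

Let $K$ be the splitting field of $f_t$. As $f_t$ is an Eisenstein polynomial at $p$, it is irreducible and $p$ ramifies in $K$. By Dedekind's theorem, the degrees of the factors in a square-free factorization modulo a prime are the cycle lengths of an element of the Galois group. So this transitive group contains an $(s-1)$-cycle and, because $s-2$ is odd, a transposition. It is therefore doubly transitive, contains all transpositions, and equals $S_s$.

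The field $K\cap F$ is Galois over $\mathbb Q$. It differs from $K$, because $p$ is unramified in it. Every non-trivial normal subgroup of $S_s$ contains $A_s$, so $[K\cap F:\mathbb Q]\le2$. Thus $[KF:F]=[K:K\cap F]\ge s!/2$, and induction on $t$ completes the proof. □

A matching in a graph is **induced** if no other edge of the graph joins two of its endpoints. The last ingredient is due to N. Alon, A. Moitra and B. Sudakov ([11], Theorem 2.6). They state it for special numbers of vertices, so a proof of the present form is given in the Appendix.

**Lemma 8.** *Let $0<\varepsilon<1$. For every sufficiently large $m$ there is a graph with $m$ vertices and at least $(1-\varepsilon)\binom m2$ edges whose edge set can be partitioned into at most $m^{1+\varepsilon}$ induced matchings.*

*Proof of Theorem 2 ii).* Fix $0<\varepsilon<1/4$ and let $n$ be large. Put $m=\lfloor(1-\varepsilon)n\rfloor$, and let $s$ be the least odd integer with $s\ge n^{1-3\varepsilon}$.

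**a) The graph.** Take the graph of Lemma 8. Divide its vertices into at most $n^{1-\varepsilon}$ *blocks* of size at most $\lceil n^\varepsilon\rceil$, and delete the edges inside blocks.

An edge of a matching shares a block with fewer than $2\lceil n^\varepsilon\rceil$ other edges of that matching. Greedy colouring therefore splits each matching into at most $2\lceil n^\varepsilon\rceil$ parts, in each of which all endpoints lie in distinct blocks. Cut every part into pieces of exactly $s$ edges and delete the fewer than $s$ edges left over.

Only $O(n^{2-\varepsilon})$ edges have been deleted. The remaining graph $G$ is an edge-disjoint union of induced matchings $M_1,\dots,M_T$ of size $s$. The $2s$ endpoints of each $M_t$ lie in distinct blocks, and

$$(1-4\varepsilon)\,n^2/2\le sT\le n^2.\tag{4}$$

Take $f_1,\dots,f_T$ from Lemma 7 and label the roots of $f_t$ as $\theta_e$, $e\in M_t$.

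**b) The model.** Let $h=\lceil\log_2(2s)\rceil$. The set $N$ consists of the vertices of $G$, an element $o$, and elements $w_B,w_{B,0},\dots,w_{B,h-1}$ for every block $B$. Define a matrix $\mathbf R$ with unit diagonal and non-negative entries by

$$r^2_{o,w_B}=n^{-4},\qquad r^2_{w_B,x}=n^{-4}\quad(x\in B),\qquad r^2_{w_B,w_{B,k}}=2^kn^{-4},$$

$$r_{xy}^2=\frac{\theta_e}{n^{14}+\theta_e}\qquad(e=xy\text{ an edge of }G).$$

All other off-diagonal entries are zero. Put $\ell=\lceil18s\log_2n\rceil$. Then

$$|N|+17\ell+12\le(1-\varepsilon)n+O(n^{1-\varepsilon}\log n)\le n .$$

Every off-diagonal entry is at most $\sqrt2\,n^{-3/2}$. So $\mathbf R$ is a correlation matrix satisfying the hypothesis of Lemma 5, which yields a regular matrix $\mathbf R^+$ over at most $n$ variables.

Let $\boldsymbol\Sigma$ be any general representation of $\mathcal I(\mathbf R^+)$. All its variances are positive, and its correlations $\tilde r$ have the same zeros as those of $\mathbf R^+$. It will be shown that every $\theta_e$ lies in $\mathbb Q(\boldsymbol\Sigma)$.

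**c) The auxiliary correlations.** Let $x$ be a vertex of $B$ or one of the elements $w_{B,k}$. By Lemma 6,

$$v_{\boldsymbol\Sigma}(\{w_B\})=1-\tilde r_{o,w_B}^2,\qquad v_{\boldsymbol\Sigma}(\{w_B,x\})=1-\frac{\tilde r_{o,w_B}^2}{1-\tilde r_{w_B,x}^2}.$$

For $\mathbf R$ these values are rational with denominators at most $n^4$. Hence Lemma 5 gives $\tilde r^2_{o,w_B}=r^2_{o,w_B}$ and $\tilde r^2_{w_B,x}=r^2_{w_B,x}$.

**d) The roots.** Fix $t$ and $j\in\{0,\dots,2s-1\}$. Write $j=\sum_{k\in K}2^k$ with $K\subseteq\{0,\dots,h-1\}$. Name the endpoints of each $e\in M_t$ as $x_e,y_e$, and let $B(e)$ be the block of $x_e$. Put

$$S=\bigcup_{e\in M_t}\Bigl(\{w_{B(e)},x_e,y_e\}\cup\{w_{B(e),k};\ k\in K\}\Bigr).$$

Since $M_t$ is induced and its endpoints lie in distinct blocks, the non-zero correlations on $S\cup\{o\}$ form a tree with root $o$. The children of $o$ are the elements $w_{B(e)}$. The children of $w_{B(e)}$ are $x_e$ and the leaves $w_{B(e),k}$, $k\in K$. The only child of $x_e$ is the leaf $y_e$.

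By Lemma 6, $V(x_e)=1-\tilde r_{x_ey_e}^2>0$. Define $\tilde\theta_e\in\mathbb Q(\boldsymbol\Sigma)$ by

$$1/V(x_e)=1+n^{-14}\tilde\theta_e .$$

For $\mathbf R^+$ itself this number is $\theta_e$. Put $z_j=n^{14}(n^4-j-1)$ and $\tilde f_t(z)=\prod_{e\in M_t}(z-\tilde\theta_e)$. Lemma 6 and c) give

$$0<V(w_{B(e)})=1-jn^{-4}-n^{-4}(1+n^{-14}\tilde\theta_e)=n^{-18}(z_j-\tilde\theta_e),$$

and therefore

$$v_{\boldsymbol\Sigma}(S)=1-n^{14}\sum_{e\in M_t}\frac1{z_j-\tilde\theta_e}=1-n^{14}\,\frac{\tilde f_t'(z_j)}{\tilde f_t(z_j)} .$$

In the same way $v_{\mathbf R}(S)=1-n^{14}f_t'(z_j)/f_t(z_j)$. This is a rational number with denominator at most $f_t(z_j)\le n^{18s}\le2^\ell$. By Lemma 5 the two relative variances agree.

So the polynomial $\tilde f_t'f_t-\tilde f_tf_t'$, of degree less than $2s$, vanishes at the $2s$ points $z_j$ and is identically zero. Hence $\tilde f_t/f_t$ is constant, and as both polynomials are monic, $\tilde f_t=f_t$. All roots of $f_t$ thus lie in $\mathbb Q(\boldsymbol\Sigma)$.

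**e) The degree.** By Lemma 7 and (4), the logarithm of the degree of the field generated by all $\theta_e$ is at least

$$T\log(s!/2)\ \ge\ sT(\log s-2)\ \ge\ (1-4\varepsilon)\frac{n^2}2\bigl((1-3\varepsilon)\log n-2\bigr).$$

For sufficiently small $\varepsilon$ and large $n$ this exceeds $(1/2-\eta)n^2\log n$. Finally, add independent variables as in Lemma 2 to obtain exactly $n$ variables. □

## 4 Conclusion and Open Problems

Four is the largest number of variables for which all Gaussian representable models have rational representations. A search through integer variance matrices, as used in [1], therefore cannot produce the complete list over five variables, whatever bound is put on the entries. The model $J$ also escapes every search through numbers built from rationals by arithmetic operations and square roots, since such numbers generate fields whose degree is a power of 2. For large $n$, the general upper bound on the degree is attained up to a factor $1+o(1)$ in the exponent.

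The complete classification over five variables is not obtained here, and neither is the exact value of $D(5)$. Theorem 1 gives only $D(5)\ge3$.

It also remains open whether $\log D(n)=\frac12n^2\log n+O(n^2)$. Finally, in Section 3 the large degree comes from many squared correlations, each of degree at most $n$. It would be interesting to know whether a single squared correlation can be forced to have degree $n^{(1/2+o(1))n^2}$.

## References

1. Šimeček, P.: Gaussian representation of independence models over four random variables. In: Proceedings of COMPSTAT (2006)
2. Lněnička, R. and Matúš, F.: On Gaussian conditional independence structures. Kybernetika, **43**, 327–342 (2007)
3. Boege, T.: Incidence geometry in the projective plane via almost-principal minors of symmetric matrices. arXiv:2103.02589 (2021)
4. Boege, T.: The Gaussian Conditional Independence Inference Problem. Ph.D. thesis, OvGU Magdeburg (2022)
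5. Šimeček, P.: Conditional-independence structures of four binary variables. arXiv:2612.43101
6. Sullivant, S.: Gaussian conditional independence relations have no finite complete characterization. Journal of Pure and Applied Algebra, **213**, 1502–1506 (2009)
7. Sturmfels, B.: Open problems in algebraic statistics. arXiv:0707.4558 (2007)
8. Basu, S., Pollack, R. and Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edition. Springer (2006)
9. van der Waerden, B.L.: Algebra, Volume I. Springer (1991)
10. Marcus, D.A.: Number Fields. Springer (1977)
11. Alon, N., Moitra, A. and Sudakov, B.: Nearly complete graphs decomposable into large induced matchings and their applications. arXiv:1111.0253 (2011)

## Appendix

*Proof of Lemma 8.* The graph and the use of the parallelogram law are taken from [11], Section 2.1, where they build on work of J. Fox and P.-S. Loh.

Fix an integer $C$ with $C^{\varepsilon/2}\ge28$, and choose $d$ with $C^{d-1}<m\le C^d$. For independent uniform points $x,y\in\{1,\dots,C\}^d$, the squared Euclidean distance $|x-y|^2$ has mean $\mu=d(C^2-1)/6>d$ and variance at most $dC^4$. Join $x$ and $y$ if

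$$\bigl||x-y|^2-\mu\bigr|\le d .$$

By Chebyshev's inequality, the edge density is at least $1-C^4/d$. This is at least $1-\varepsilon$ for large $m$.

The edges $xy$ with a given sum $x+y$ form a matching. Let $xy$ and $x'y'$ be two of them, and suppose that $x$ is adjacent to $x'$. By the parallelogram law,

$$|x-x'|^2+|x-y'|^2=\tfrac12\bigl(|x-y|^2+|x'-y'|^2\bigr)\le\mu+d,$$

so $|x-y'|^2\le2d$. The number of vectors in $\mathbb Z^d$ with squared length at most $2d$ does not exceed

$$e^{2d}\Bigl(\sum_{k\in\mathbb Z}e^{-k^2}\Bigr)^d<14^d .$$

Hence each edge is joined to fewer than $2\cdot14^d$ other edges with the same sum. Greedy colouring splits the edges with a given sum into at most $2\cdot14^d$ induced matchings. There are at most $(2C)^d$ sums, so for large $m$ the total number of matchings is at most

$$2(28C)^d\le2(Cm)^{1+\varepsilon/2}\le m^{1+\varepsilon}.$$

By averaging, some $m$ vertices induce a subgraph of density at least $1-\varepsilon$. The matchings restrict to induced matchings of this subgraph. □
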